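# One Track Suffices: Controllability of Pareto Tracking under Affine Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-policy multi-objective reinforcement learning (MORL) seeks policies that represent every trade-off among $m$ objectives. Pareto tracking (Zhao et al., 2025) produces such policies without a population. It uses $m+1$ update directions: the common ascent direction and the $m$ directions obtained by leaving out one objective. That these directions can reach the whole Pareto front has so far been supported only by experiments. We study the question for tracks that use exact gradients and may change the omitted objective and the step size at every update.

Wherever the gradients are affinely independent, one of the $m+1$ directions achieves a fraction of the guaranteed progress of gradient ascent on any smooth monotone utility. The fraction depends only on $m$ and the conditioning of the gradients, and no concavity is needed. For entropy-regularized, finite-horizon tabular problems with softmax policies and more than one Pareto-optimal policy, we obtain an exact criterion: a single track can reach every Pareto-optimal policy from every initial policy **if and only if** the objectives are affinely independent. One track then covers the Pareto set to resolution $\delta$ in the optimal order of $\delta^{-(m-1)}$ updates, with a problem-dependent constant. Finally, we determine which families of objective subsets can follow every path of regular Pareto points. They are the cutsets of the Boolean lattice, and for $m\ge3$ leave-one-out is one of exactly two smallest such families.

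## 1 Introduction

Sequential decision problems often have several conflicting objectives, and the user's preferences may be unknown during training. Multi-policy MORL therefore returns a set of policies that approximates the Pareto front. The usual approach evolves a large population, every member of which must interact with the environment (Xu et al., 2020; Hu & Luo, 2024).

Zhao et al. (2025) replace the population by a few *tracks*. A track starts at the optimum of one objective and alternates two updates. The *Pareto-reverse* update improves all the other objectives, and the *Pareto-ascent* update returns the policy toward the front. Their framework, MPFT, performs well with up to nine objectives, even with one track. Their analysis concerns proximity to the Pareto-stationary set under a curvature assumption, and they leave coverage of the front as an empirical finding.

Coverage is not evident when $m\ge3$. A track that always omits the same objective is, to first order, monotone in all the others, whereas the front typically has dimension $m-1$. It is natural to switch the omitted objective. However, each direction is the output of a quadratic program with no adjustable weights, and some directions vanish on the boundary of the front. We ask whether these $m+1$ directions suffice to take one policy to every point of the front. Our contributions are as follows.

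- **A steering inequality.** If the gradients are affinely independent, then for every preference some tracking direction is quantitatively aligned with the scalarized gradient (Theorem 4.1). The bound holds on and off the front, and is uniform up to its boundary. A track on which the gradients stay well conditioned therefore has the standard nonconvex guarantees of gradient ascent (Theorem 4.2).

- **An exact criterion for MORL.** For entropy-regularized tabular problems with a nontrivial front, affine independence of the objectives is necessary and sufficient for reaching every Pareto-optimal policy from every start. Under this condition, even random switching accumulates at the whole Pareto set. Steered switching covers it with a problem-dependent constant number of updates per policy (Theorems 5.1 and 5.2).

- **A classification of tracking mechanisms.** A family of objective subsets can follow all paths of regular Pareto points exactly when it meets every maximal chain of proper subsets (Theorem 4.4). These paths include ones on which no weighted sum is even locally maximized.

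- **The cost of steering.** Near a Pareto-stationary point with affinely independent gradients and a positive multiplier, $m$ updates reproduce one gradient step to first order (Proposition 4.5). Globally, quadratic dependence on the conditioning is necessary. The preference-independent constant in the steering inequality must be exponentially small in $m$ (Proposition 6.1).

These results concern the directions of MPFT under a switching schedule. They are not guarantees for its published fixed schedule.

## 2 Related Works

**Common and partial ascent directions.** The Pareto-ascent direction is the multi-gradient direction of Fliege & Svaiter (2000) and Désidéri (2012). Its standard theory gives convergence to Pareto stationarity without prescribing the limit; see Hu et al. (2026) for a recent general framework. Front descent methods spread a list of points using the directions of all subsets of the objectives (Cocchi et al., 2020; Lapucci & Mansueto, 2023). The Pareto-following algorithm of Parisi et al. (2014) combines single-objective steps with Pareto-ascent corrections. Theorem 4.4 covers the direction families of these methods and of MPFT.

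**Following the front.** Continuation methods follow the optimality equations as the weights vary (Hillermeier, 2001; Manoj et al., 2026). Other methods move a scalarization weight (Jiang et al., 2026), compute a preference-dependent direction (Mahapatra & Rajan, 2020), or traverse adjacent policies in a known model (Li et al., 2025). In our setting the available directions do not depend on the preference, which only selects among them.

**Tools.** Optimizing along a finite positive spanning set is the principle of direct search (Davis, 1954; Kolda et al., 2003). Here the directions are imposed by the objectives and degenerate at the boundary, so the main task is to prove a uniform angle bound. The facts about regularized softmax policies, including the idea that entropy keeps the logits bounded, follow Mei et al. (2020). The dimension count in Proposition 4.3 appears in Hamada et al. (2020). The passage from reachability to recurrence is standard for randomly switched systems (Benaïm et al., 2015).

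## 3 Preliminaries

### 3.1 Objectives and Pareto Stationarity

Let $J=(J_1,\dots,J_m):\mathbb R^d\to\mathbb R^m$ be $C^2$, with $m\ge2$. All objectives are maximized. Write $g_i=\nabla J_i(\theta)$ and $G=[g_1,\dots,g_m]\in\mathbb R^{d\times m}$. The Euclidean norm is $|\cdot|$, the probability simplex is $\Delta_m$, and $J_w=w^\top J$.

A point is *Pareto-optimal* if no other point is at least as good in every objective and better in one. Every such point is *Pareto-stationary*: $G\alpha=0$ for some multiplier $\alpha\in\Delta_m$.

### 3.2 Pareto-Ascent and Pareto-Reverse Directions

For nonempty $S\subseteq[m]$, let $u_S$ be the point of least norm in $\operatorname{conv}\{g_i:i\in S\}$. It is unique, depends continuously on $\theta$, and satisfies

$$\langle y,u_S\rangle\ge|u_S|^2\qquad\text{for all }y\in\operatorname{conv}\{g_i:i\in S\}.\tag{1}$$

The Pareto-ascent direction is $v=u_{[m]}$. The Pareto-reverse direction of objective $i$ is $u^{(i)}=u_{[m]\setminus\{i\}}$. We call these the *tracking directions*. By (1), each worsens at most one objective to first order.

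Fix a step cap $\bar\eta>0$. A *move* replaces $\theta$ by $\theta+\eta u(\theta)$, where $u$ is a tracking direction and $\eta\in[0,\bar\eta]$. A *track* is a sequence of moves.

The *aspect ratio* of the gradients is $\chi=D/h$, where

$$D=\max_{i,j}|g_i-g_j|,\qquad h=\min_i\operatorname{dist}\big(g_i,\operatorname{aff}\{g_j:j\ne i\}\big).$$

The gradients are affinely independent exactly when $h>0$, and then $1\le\chi<\infty$.

### 3.3 Multi-Objective Markov Decision Process

Our RL results concern a multi-objective Markov decision process (MOMDP) with horizon $T$, finitely many states, $A\ge2$ actions, a fixed initial distribution, and rewards $R_{i,t}(s,a)\in[0,1]$. Each reachable pair $(t,s)$ has logits $\theta_{t,s,a}$ that sum to zero over $a$, and $\pi_\theta$ is the softmax policy. For a temperature $\tau>0$,

$$J_i(\theta)=\mathbb E_{\pi_\theta}\sum_{t=1}^T\big[R_{i,t}(s_t,a_t)-\tau\log\pi_\theta(a_t\mid t,s_t)\big].\tag{2}$$

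Each $J_w$, $w\in\Delta_m$, has a unique maximizer $\theta^*(w)$, and the Pareto set is $\mathcal P=\theta^*(\Delta_m)$ (Lemma B.1).

The *objectives are affinely independent* if $\beta^\top J$ is nonconstant for every nonzero $\beta$ with $\sum_i\beta_i=0$. The entropy cancels in $\beta^\top J$, so this condition does not involve $\tau$.

## 4 Steering a Single Track

### 4.1 The Steering Inequality

Given $w\in\Delta_m$, define the *score* of a direction by

$$\sigma(u)=\min\left\{|u|,\ \frac{\langle Gw,u\rangle}{|u|}\right\},\qquad\sigma(0)=0.$$

The second term is the slope of $J_w$ along $u$. The first ensures that a bounded step size can exploit that slope. Let $\sigma_*$ be the largest score of a tracking direction, and let $w_{\min}=\min_iw_i$.

**Theorem 4.1 (Steering inequality).** *If the gradients are affinely independent, then for every $w\in\Delta_m$,*

$$\sigma_*\ge c\,|Gw|,\tag{3}$$

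*where $c=\max\{w_{\min}/(2\chi),\ (2m\chi)^{-2m}\}$.*

Write $v=G\alpha$. The first bound comes from omitting the objective with the largest ratio $\alpha_i/w_i$. That choice can be ineffective near the boundary of the simplex. The second bound uses all reverse directions together, through a linear system whose inverse is nonnegative. The proofs for this section are in Appendix A.

### 4.2 The Steering Algorithm

Let $U:\mathbb R^m\to\mathbb R$ be a differentiable utility with $\nabla U\ge0$ and $\|\nabla U\|_1\le1$. Weighted sums and log-sum-exp smoothings of $\min_i(J_i-y_i)$ are examples. Put $F=U\circ J$.

> **Algorithm 1: Steered track.** At the current point $\theta_n$:
>
> 1. Set $a=\|\nabla U(J(\theta_n))\|_1$ and $w=\nabla U(J(\theta_n))/a$.
> 2. Choose a tracking direction $u$ with score $\sigma_*$.
> 3. Set $\theta_{n+1}=\theta_n+(\bar\eta a\sigma_*/|u|)\,u$.
>
> If $a=0$ or $\sigma_*=0$, remain at $\theta_n$.

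**Theorem 4.2.** *Suppose that $\nabla F$ is $L$-Lipschitz on a convex set containing the iterates, that $\bar\eta\le1/L$, and that (3) holds at the iterates with a common $c>0$. Then Algorithm 1 generates a track with*

$$F(\theta_{n+1})\ge F(\theta_n)+\tfrac12\bar\eta c^2|\nabla F(\theta_n)|^2.\tag{4}$$

*If $F\le F^*$ along the track, then*

$$\min_{n<N}|\nabla F(\theta_n)|^2\le\frac{2(F^*-F(\theta_0))}{\bar\eta c^2N}.$$

*If also $|\nabla F|^2\ge2\mu(F^*-F)$ along the track, each move multiplies $F^*-F$ by at most $1-\bar\eta c^2\mu$.*

**Remark.** For weighted sums, the exponential constant can be avoided at a cost in $\varepsilon$. Suppose $\chi\le\bar\chi$ and $D\le\bar D$ along the track, and let $\varepsilon\le\bar D$. Steer with $w'=(1-\gamma)w+\gamma\mathbf 1/m$, where $\gamma=\varepsilon/(2\bar D)$. Then $|Gw-Gw'|\le\varepsilon/2$ and $c\ge\gamma/(2m\bar\chi)$. If $J_{w'}$ can increase by at most $\Gamma$, a point with $|\nabla J_w|\le\varepsilon$ is reached in $O(m^2\bar\chi^2\bar D^2\Gamma/(\bar\eta\varepsilon^4))$ moves.

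With enough parameters, the steering inequality holds generically.

**Proposition 4.3.** *Let $d\ge2m-3$. For Lebesgue-almost every $B\in\mathbb R^{d\times m}$, the objectives $J(\theta)+B^\top\theta$ satisfy (3) on each compact set, with some $c>0$ independent of $w$ and of the point in that set.*

### 4.3 Tracing Nonconvex Fronts

Call $\theta$ a *regular Pareto point* if:

1. its gradients are affinely independent;
2. $G\alpha=0$ for some $\alpha\in\Delta_m$ with all entries positive;
3. $\nabla^2J_\alpha$ is negative definite on $\ker G^\top$.

These are classical sufficient conditions for local Pareto optimality (Wan, 1975). They do not require $\theta$ to maximize a weighted sum. For $J(\theta)=(e^\theta,e^{-\theta})$, every point is regular and *minimizes* its weighted sum.

Let $\mathcal S$ be a family of nonempty subsets of $[m]$. An $\mathcal S$-move is a move along some $u_S$ with $S\in\mathcal S$. We say that $\mathcal S$ *traces* if the following holds for every $d$, every $C^2$ problem, every continuous path $\gamma$ of regular Pareto points indexed by $[0,1]$, and all $\delta,\bar\eta>0$. There are points $\theta_0=\gamma(0),\theta_1,\dots,\theta_N$ joined by $\mathcal S$-moves, and times $0=t_0\le\dots\le t_N=1$, such that

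$$|\theta_n-\gamma(t_n)|\le\delta,\qquad t_{n+1}-t_n\le\delta .$$

The family is a *cutset* if it contains a member of every chain $S_1\subset\dots\subset S_{m-1}\subset[m]$ with $|S_k|=k$.

**Theorem 4.4 (Classification).** *A family traces if and only if it is a cutset. Every tracing family has at least $m$ members. For $m\ge3$, exactly two have $m$ members: the singletons and the leave-one-out sets.*

Thus the $m$ Pareto-reverse directions can follow any such path without Pareto-ascent moves. None of them can be dispensed with, even if Pareto-ascent moves are allowed.

Locally, the cost of using only tracking directions is at most linear in $m$.

**Proposition 4.5.** *Let $\theta^\circ$ be Pareto-stationary, with affinely independent gradients and a positive multiplier $\alpha^\circ$. Let $w\in\Delta_m$ and $e=|\theta-\theta^\circ|+|w-\alpha^\circ|$. As $e\to0$, for every $\eta\in[0,\bar\eta]$, at most $m$ moves lead from $\theta$ to*

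$$\theta+\eta\nabla J_w(\theta)+o(e).$$

## 5 Multi-Objective RL

For the objectives (2), the conditioning and curvature bounds needed for Theorem 4.2 follow from affine independence alone. A *blind track* chooses each direction uniformly among the $m+1$ tracking directions and each step size uniformly in $[0,\bar\eta]$, all independently. It uses no preferences and no policy selection.

**Theorem 5.1 (Controllability).** *Consider the MOMDP of Section 3.3. Suppose that $\mathcal P$ has more than one point, and let $\bar\eta\in(0,1]$. The following are equivalent.*

*(a) The objectives are affinely independent.*

*(b) For every $\theta_0$ and every $\theta^*\in\mathcal P$, some track from $\theta_0$ converges to $\theta^*$.*

*(c) For every $\theta_0$, the blind track almost surely accumulates at every point of $\mathcal P$.*

*(d) There is no policy at which all Pareto-reverse directions vanish.*

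**Theorem 5.2 (Coverage).** *Assume (a), and fix $\theta_0$ and $\bar\eta\in(0,1]$. There are $K<\infty$ and $\varrho<1$, depending only on the MOMDP, $\tau$, $\bar\eta$ and $\theta_0$, with the following properties.*

1. *For every $w\in\Delta_m$, some track from $\theta_0$ satisfies $|\theta_n-\theta^*(w)|\le K\varrho^n$ for all $n$.*
2. *For every $\delta\in(0,1)$, some track from $\theta_0$ passes within $\delta$ of every point of $\mathcal P$ in at most $K\delta^{-(m-1)}$ moves.*
3. *Any set of policies that comes within $\delta$ of every point of $\mathcal P$ has at least $\delta^{-(m-1)}/K$ members.*

The tracks in parts 1 and 2 are generated by Algorithm 1 with linear utilities and a sufficiently small step cap. The proofs are in Appendix B.

## 6 Lower Bounds

The next proposition, proved in Appendix C, shows that the independence assumption and the dependence on $\chi$ and $m$ cannot be removed.

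**Proposition 6.1.**

*(a) Suppose $G\ne0$, $G\alpha=0$ for a positive $\alpha\in\Delta_m$, and the gradients are affinely dependent. Then $\sigma_*=0$ for some $w\in\Delta_m$ with $Gw\ne0$.*

*(b) For every $\chi\ge2$ there are three quadratic objectives on $\mathbb R^2$ with Hessians $-I$, $D=1$ and aspect ratio $\chi$ for which the following holds. With $\bar\eta\le1$, every track from the maximizer of $J_2$ needs at least $7\chi^2/16$ moves to come within $1/12$ of the maximizer of $J_1+J_2+J_3$.*

*(c) For every $m=3k+1$, $k\ge1$, there are affinely independent gradients with $\chi=O(\sqrt m)$ and a weight $w$ such that $Gw\neq0$ and $\sigma_*\le2^{-k}|Gw|$.*

On the problems in (b), Theorem 4.2 with $\bar\eta=1$ gives a matching bound of $O(\chi^2)$ moves. By (c), for aspect ratios of order $\sqrt m$, the best preference-independent constant in (3) lies between $e^{-O(m\log m)}$ and $e^{-\Omega(m)}$.

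## 7 Conclusion

Once the omitted objective may change along a track, the Pareto-reverse directions can follow every path of regular Pareto points. No smaller family of subset directions can do so. In entropy-regularized tabular MORL with affinely independent objectives, one track covers the Pareto set in the optimal order of moves as the resolution shrinks. With affinely dependent objectives, there is a Pareto-optimal policy that no track can leave.

## Appendix A: Proofs for Steering

### A.1 The Steering Inequality

Write $v=G\alpha$ with $\alpha\in\Delta_m$.

**Lemma A.1.** *For every $i$, we have $\langle v,u^{(i)}\rangle\ge|v|^2$ and $|u^{(i)}|\ge|u^{(i)}-v|\ge h\alpha_i$.*

*Proof.* The first inequality is (1) for $S=[m]$. It gives $|u^{(i)}|^2\ge|u^{(i)}-v|^2+|v|^2$. The point $u^{(i)}$ lies in $\operatorname{aff}\{g_j:j\ne i\}$, and the distance from $G\alpha$ to this set is $\alpha_i$ times the distance from $g_i$ to it. ∎

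*Proof of Theorem 4.1.* Put $x=Gw$ and $\beta=\alpha-w$. By (1), $\sigma(v)=|v|$, so $|v|\le\sigma_*$. Since $x=v-G\beta$ and the entries of $\beta$ sum to zero,

$$|x|\le\sigma_*+D\sum_j(\beta_j)_+.\tag{5}$$

As $c\le1$, we may assume $\beta\ne0$.

**First bound.** Assume $w_{\min}>0$, and choose $i$ to maximize $\alpha_i/w_i$. Then $\beta_i>0$ and

$$\frac{\beta_i}{w_i}\ge\sum_jw_j\Big(\frac{\beta_j}{w_j}\Big)_+=\sum_j(\beta_j)_+.$$

Let $\lambda=\alpha_i/\beta_i\ge1$. By the choice of $i$, we have $\lambda\le\alpha_j/\beta_j$ whenever $\beta_j>0$. So $\alpha-\lambda\beta$ lies in $\Delta_m$ and has $i$th entry zero. Its image under $G$ is $\lambda x-(\lambda-1)v$. Hence (1) and Lemma A.1 give

$$\lambda\langle x,u^{(i)}\rangle\ge|u^{(i)}|^2+(\lambda-1)\langle v,u^{(i)}\rangle\ge|u^{(i)}|^2.$$

It follows that

$$\sigma_*\ge|u^{(i)}|/\lambda\ge h\beta_i\ge hw_{\min}\sum_j(\beta_j)_+.$$

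By (5), $|x|\le(1+\chi/w_{\min})\sigma_*\le2\chi\sigma_*/w_{\min}$.

**Second bound.** Let $\mathcal I=\{j:|u^{(j)}|>2\sigma_*\}$. For $j\notin\mathcal I$, Lemma A.1 gives $\beta_j\le\alpha_j\le2\sigma_*/h$.

Fix $j\in\mathcal I$, write $u=u^{(j)}$, and set

$$\ell=\langle u-g_j,u\rangle,\qquad\nu_k=\langle g_k-u,u\rangle\quad(k\ne j).$$

Then $\ell\le D|u|$, and $0\le\nu_k\le D|u|$ by (1). Since $|v|\le\sigma_*<|u|/2$,

$$\alpha_j\ell-\sum_{k\ne j}\alpha_k\nu_k=|u|^2-\langle v,u\rangle\ge\tfrac12|u|^2\ge\tfrac12\alpha_jh|u|.\tag{6}$$

In particular, $\alpha_j>0$ and $\ell\ge h|u|/2$. Moreover, $\sigma(u)\le\sigma_*<|u|$ implies $\langle x,u\rangle\le\sigma_*|u|$. Therefore

$$\beta_j\ell-\sum_{k\ne j}\beta_k\nu_k=\langle x-v,u\rangle\le\sigma_*|u|.\tag{7}$$

Define row $j$ of a matrix $P$ by $P_{jk}=\nu_k/\ell$ for $k\ne j$ and $P_{jj}=0$. Let the rows outside $\mathcal I$ be zero. Dividing (6) and (7) by $\ell$ gives

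$$0\le P_{jk}\le2\chi,\qquad P\alpha\le\Big(1-\frac1{2\chi}\Big)\alpha,\qquad(I-P)\beta\le\frac{2\sigma_*}{h}\mathbf 1.$$

The nonzero eigenvalues of $P$ are those of its $\mathcal I\times\mathcal I$ block, and $\alpha$ is positive on $\mathcal I$. The middle inequality thus bounds the spectral radius of $P$ by $1-1/(2\chi)$. Consequently $(I-P)^{-1}=\sum_{n\ge0}P^n$ is entrywise nonnegative, and $|\det(I-P)|\ge(2\chi)^{-m}$.

Every cofactor of $I-P$ has absolute value at most $(m-1)!\,(2\chi)^{m-1}$. By Cramer's rule,

$$\max_j\beta_j\le m!\,(2\chi)^{2m-1}\,\frac{2\sigma_*}{h}.$$

At most $m-1$ entries of $\beta$ are positive. So (5) gives $|x|\le m\cdot m!\,(2\chi)^{2m}\sigma_*\le(2m\chi)^{2m}\sigma_*$. ∎

### A.2 Convergence and Genericity

*Proof of Theorem 4.2.* The step size is at most $\bar\eta$ because $a\le1$ and $\sigma_*\le|u|$. The displacement has length $\bar\eta a\sigma_*$. Since $\nabla F=aGw$, the slope of $F$ along it is at least $a\sigma_*$. Smoothness gives

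$$F(\theta_{n+1})-F(\theta_n)\ge\bar\eta a^2\sigma_*^2-\tfrac L2\bar\eta^2a^2\sigma_*^2\ge\tfrac12\bar\eta a^2\sigma_*^2.$$

Now (3) yields (4). The other claims follow by summing (4) and by inserting $|\nabla F|^2\ge2\mu(F^*-F)$. ∎

**Remark.** Small relative gradient errors are harmless. Suppose that the directions, the scores and $c$ are computed from an estimate $\hat G$, and that $\zeta=|(\hat G-G)w|\le c|Gw|/8$. Then $\sigma_*\ge7c|Gw|/8$. The same calculation gives a gain of at least $\frac12\bar\eta a^2\sigma_*(\sigma_*-2\zeta)\ge\frac14\bar\eta c^2|\nabla F|^2$.

*Proof of Proposition 4.3.* The $d\times m$ matrices $M$ of rank at most $m-2$ form a finite union of manifolds of dimension at most $(m-2)(d+2)$. The map $(\theta,M)\mapsto M-G(\theta)$ is $C^1$, and $d+(m-2)(d+2)<dm$ when $d\ge2m-3$. Its image therefore has measure zero. For $B$ outside this image, the perturbed gradient matrix has rank at least $m-1$ everywhere.

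At a Pareto-stationary point, an affine dependence would give a second, independent kernel vector. So the perturbed gradients are affinely independent at all such points. On a compact set, $\chi$ is therefore bounded on a relatively open neighborhood of the stationary points, and Theorem 4.1 applies there. On the remainder, $\sigma_*\ge|v|$ is bounded away from zero, while $|Gw|$ is bounded above. ∎

### A.3 The Ascent Direction as a Mixture of Reverse Directions

**Lemma A.2.** *For arbitrary gradients, $v\in\operatorname{conv}\{u^{(1)},\dots,u^{(m)}\}$. If the gradients are affinely independent and $\alpha_{\min}>0$, this hull contains the ball of radius $(h\alpha_{\min})^2/D$ about $v$ in $\operatorname{aff}\{g_1,\dots,g_m\}$.*

*Proof.* If some $\alpha_i=0$, then $v=u^{(i)}$. Otherwise (1) holds with equality for $S=[m]$ and every $y=g_i$. So $v$ is orthogonal to $E=\operatorname{span}\{g_i-g_j\}$. The case $E=\{0\}$ is trivial.

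Take a nonzero $z\in E$ and write $z=G\beta$ with $\sum_i\beta_i=0$. Choose $t>0$ such that $\alpha+t\beta$ lies in $\Delta_m$ and has a zero entry $i$. Then $t|z|\le D$. Applying (1) to $v+tz$, and using $v\perp E$, gives

$$t\langle z,u^{(i)}-v\rangle\ge|u^{(i)}|^2-|v|^2=|u^{(i)}-v|^2\ge(h\alpha_{\min})^2.$$

Thus the support function of $\operatorname{conv}\{u^{(i)}-v\}\subseteq E$ is at least $(h\alpha_{\min})^2|z|/D\ge0$ on $E$. Both claims follow. ∎

*Proof of Proposition 4.5.* The minimizing weight at $\theta^\circ$ is unique, so $\alpha\to\alpha^\circ$ as $\theta\to\theta^\circ$. The radius in Lemma A.2 is therefore bounded below near $\theta^\circ$. In particular, the $m$ reverse directions are the vertices of a simplex with $v$ in its relative interior.

Put $x=Gw$. We have $|v|\le|x|=O(e)$. Extending the ray from $v$ through $x$ to the boundary of that simplex gives

$$x=\Big(1-\sum_jp_j\Big)v+\sum_jp_ju^{(j)},\qquad p_j\ge0,\quad\sum_jp_j=O(e),$$

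with at most $m-1$ nonzero $p_j$.

Make an ascent move with step $\eta(1-\sum_jp_j)$, followed by reverse moves with steps $\eta p_j$. All displacements are $O(e)$. By continuity, each reverse direction used differs by $o(1)$ from its value at $\theta$. The total error is $o(1)\sum_jp_j=o(e)$. ∎

### A.4 Classification of Tracing Families

**Lemma A.3.** *Let $\mathcal S$ be a cutset. If the gradients are affinely independent, $w\in\Delta_m$ and $Gw\ne0$, then $\langle Gw,u_S\rangle>0$ for some $S\in\mathcal S$.*

*Proof.* Call $S$ good if $\langle Gw,u_S\rangle>0$. By Theorem 4.1, some set of size $m$ or $m-1$ is good. Lemma A.2, applied to the gradients indexed by $S$, shows that every good set of size at least two has a good subset with one element fewer. So there is a chain of good sets of sizes $m-1,\dots,1$, and this chain meets $\mathcal S$. ∎

**Lemma A.4.** *For every $m\ge2$ there are affinely independent $g_1,\dots,g_m\in\mathbb R^{m-1}$, with $0$ in the interior of their hull, and a nonzero vector $z$ such that $\langle z,u_S\rangle<0$ for every nonempty $S$ not of the form $\{1,\dots,k\}$.*

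*Proof.* For $m=2$, take $g_1=z=1$ and $g_2=-1$.

For the induction step, let $b_2,\dots,b_m\in\mathbb R^{m-2}$ and $z'$ satisfy the claim for the ordered index set $2,\dots,m$. Let $q_{S'}$ be the point of least norm in $\operatorname{conv}\{b_j:j\in S'\}$. For a large positive multiple $p$ of $-z'$, we have $\langle p,q_{S'}\rangle>|q_{S'}|^2$ for every nonempty $S'$ that is not an initial segment. Set

$$g_1=(p,1),\qquad g_j=(2b_j-p,-1)\quad(j\ge2),\qquad z=(0,1).$$

These points are affinely independent. Since $(g_1+g_j)/2=(b_j,0)$, the origin is a convex combination of them with positive coefficients. If $1\notin S$, then $\langle z,u_S\rangle=-1$.

Now let $S=\{1\}\cup S'$ be a set that is not an initial segment. Then $S'$ is nonempty and is not an initial segment of $2,\dots,m$. The face indexed by $S$ consists of the points

$$\big(tp+(1-t)b,\ t\big),\qquad t\in[-1,1],\quad b\in\operatorname{conv}\{b_j:j\in S'\}.$$

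Let $\psi(t)$ be the least squared norm on this face at height $t$. The function $\psi$ is convex. With $q=q_{S'}$, we have $\psi(0)=|q|^2$ and

$$\psi(t)\le|q|^2+2t\langle q,p-q\rangle+O(t^2).$$

So $\psi(t)<\psi(0)$ for small negative $t$. By convexity the minimizing height is negative, and this height is $\langle z,u_S\rangle$. ∎

*Proof of Theorem 4.4.*

**Sufficiency.** Let $\mathcal S$ be a cutset and $\gamma$ a path of regular Pareto points. The multiplier $\alpha_t$ at $\gamma(t)$ is unique, hence continuous in $t$. Consider the augmented Lagrangian

$$F_t(\theta)=\alpha_t^\top J(\theta)-\tfrac\rho2|J(\theta)-J(\gamma(t))|^2.$$

Its gradient is $G\omega$, where $\omega=\alpha_t-\rho(J(\theta)-J(\gamma(t)))$. At $\gamma(t)$ the gradient vanishes and the Hessian is $\nabla^2J_{\alpha_t}-\rho GG^\top$. A form that is negative definite on $\ker G^\top$ becomes negative definite after subtracting $\rho GG^\top$ for all large $\rho$ (Debreu, 1952). By compactness, one $\rho$ works for all $t$.

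Again by compactness, there are $0<R\le\delta$ and $0<\mu\le L$ such that, on the closed ball of radius $R$ about each $\gamma(t)$:

- $-LI\preceq\nabla^2F_t\preceq-\mu I$;
- $\omega$ is positive;
- the gradients are affinely independent.

Let $K_t$ be the subset of this ball where $F_t\ge F_t(\gamma(t))-\mu R^2/8$. It lies within distance $R/2$ of $\gamma(t)$ and contains the ball of radius $R'=\frac R2\sqrt{\mu/L}$. Reduce the step cap so that every move from any $K_t$ has length at most $R/2$.

Starting in $K_t$, repeatedly make the $\mathcal S$-move that increases $F_t$ most. The iterates remain in $K_t$. The best gain is a continuous function of the current point, and by Lemma A.3 it is positive except at $\gamma(t)$. The gains are summable, so the iterates converge to $\gamma(t)$.

Partition $[0,1]$ with gaps at most $\delta$, so finely that consecutive path points are within $R'/2$ of each other. Steer to within $R'/2$ of each path point in turn. Each stage ends inside the set $K_t$ of the next stage, so the resulting sequence traces $\gamma$.

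**Necessity.** If $\mathcal S$ is not a cutset, relabel so that it omits $\{1,\dots,k\}$ for all $k<m$. Take the points of Lemma A.4, now denoted $b_1,\dots,b_m$, and let $J_i(\theta)=-\frac12|\theta-b_i|^2$. Every interior point of their simplex is a regular Pareto point and has $v=0$.

By continuity, $\langle z,u_S(\theta)\rangle\le0$ for all $S\in\mathcal S$ and all $\theta$ in a ball about $0$. No $\mathcal S$-move from this ball increases $\langle z,\theta\rangle$. For small $\varepsilon>0$, the path $\gamma(t)=\varepsilon tz$ therefore cannot be traced with sufficiently small $\delta$.

**Smallest families.** We count chains as in Lubell (1966). A uniformly random chain contains a given nonempty proper set $S$ with probability $\binom m{|S|}^{-1}\le1/m$. So a cutset has at least $m$ proper members. If it has exactly $m$ members, all have size $1$ or $m-1$, and no chain contains two of them.

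Let $m\ge3$. The sets $\{i\}$ and $[m]\setminus\{j\}$ lie on a common chain unless $i=j$. A family containing both sizes would thus have only two members. Hence all members have the same size. ∎

## Appendix B: Proofs for Multi-Objective RL

### B.1 Properties of the Regularized Objectives

Fix $w\in\Delta_m$ and a reachable pair $(t,s)$. Abbreviate its logits and action probabilities by $\theta_a$ and $\pi_a$. Let $p_t^\theta(s)>0$ be the probability of visiting it. Let $q_a$ be the scalarized immediate reward plus the expected regularized return after step $t$ under $\pi_\theta$. Then $0\le q_a\le Q:=T(1+\tau\log A)$.

The objective depends on this row of logits only through $p_t^\theta(s)\sum_a\pi_a(q_a-\tau\log\pi_a)$, and neither $p_t^\theta(s)$ nor $q$ depends on the row. Hence

$$\frac{\partial J_w}{\partial\theta_a}=p_t^\theta(s)\,\pi_a\big[q_a-\bar q-\tau(\theta_a-\bar\theta)\big],\tag{8}$$

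where bars denote averages under $\pi$.

**Lemma B.1.** *The function $J_w$ has exactly one stationary point $\theta^*(w)$. This point depends smoothly on $w$, is the unique maximizer, and has negative definite Hessian. The Pareto set is $\theta^*(\Delta_m)$.*

*Proof.* By (8), stationarity means $\pi_a\propto e^{q_a/\tau}$ at every reachable pair. Backward induction gives a unique solution, which is smooth in $w$. Telescoping its value function along a trajectory of $\pi_\theta$ gives

$$J_w(\theta^*(w))-J_w(\theta)=\tau\sum_{t,s}p_t^\theta(s)\,\mathrm{KL}\big(\pi_\theta(\cdot\mid t,s)\,\|\,\pi_{\theta^*(w)}(\cdot\mid t,s)\big).$$

This proves unique maximality. The second-order term on the right is a positive combination of the variances of the logit perturbations. It is positive definite on rows that sum to zero.

A Pareto-optimal point is stationary for some $J_w$. Conversely, a unique maximizer of $J_w$ is Pareto-optimal. ∎

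**Lemma B.2.** *If the objectives are affinely independent, then their gradients are affinely independent at every $\theta$.*

*Proof.* Suppose $G(\theta)\beta=0$ and $\sum_i\beta_i=0$. The function $\beta^\top J$ is the unregularized return of the reward $\sum_i\beta_iR_i$. Formula (8), with $\tau=0$ and this reward, shows that all its advantages under $\pi_\theta$ vanish. The return of any policy exceeds that of $\pi_\theta$ by the expected sum of these advantages (Kakade & Langford, 2002). So $\beta^\top J$ is constant, and $\beta=0$. ∎

**Lemma B.3.** *For $b\ge Q/\tau+2Q$, let $\Theta_b$ be the set of parameters whose logits are all at least $-b$. It is compact and convex, contains $\mathcal P$, and is invariant under moves with $\eta\le1$.*

*Proof.* The set is convex, and it is compact because each row sums to zero. Also $\bar\theta\ge0$, because $\pi_a$ increases with $\theta_a$. So if the derivative (8) is nonpositive, then $\theta_a\ge-Q/\tau$. In particular, $\mathcal P\subseteq\Theta_b$.

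Next, $\theta_a-\bar\theta$ equals $\log\pi_a$ plus the entropy of $\pi$, and so is at most $\log A$. The derivative (8) is therefore at least $-Q-\tau\log A\ge-2Q$.

Every tracking direction equals $\nabla J_w$ for some $w\in\Delta_m$. A logit that decreases in a move thus starts at or above $-Q/\tau$ and falls by at most $2Q$. ∎

### B.2 Main Theorems

*Proof of Theorem 5.2.* Choose $b$ as in Lemma B.3 with $\theta_0\in\Theta_b$. By Lemma B.2 and compactness, $\chi$ is bounded on $\Theta_b$. Theorem 4.1 gives one $c>0$ that is valid on $\Theta_b$ for all $w$.

Write $\operatorname{gap}_w=J_w(\theta^*(w))-J_w$. There are $0<\mu\le L$ such that, for all $w$, the gradient $\nabla J_w$ is $L$-Lipschitz on $\Theta_b$ and

$$\tfrac\mu2|\theta-\theta^*(w)|^2\le\operatorname{gap}_w(\theta)\le\tfrac1{2\mu}|\nabla J_w(\theta)|^2\qquad(\theta\in\Theta_b).$$

Indeed, Lemma B.1 and compactness give uniform strong concavity within a fixed distance of $\theta^*(w)$. On the remaining compact set of pairs $(\theta,w)$, the gap and the gradient norm are continuous and positive.

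Run Algorithm 1 for $J_w$ with cap $\eta_0=\min\{\bar\eta,1/L\}$. From any $\theta'\in\Theta_b$, Theorem 4.2 gives

$$|\theta_n-\theta^*(w)|\le\sqrt{L/\mu}\;\varrho^n\,|\theta'-\theta^*(w)|,\qquad\varrho=\sqrt{1-\eta_0c^2\mu}.\tag{9}$$

This proves part 1.

For part 2, choose $n_0$ with $\sqrt{L/\mu}\,\varrho^{n_0}\le1/2$. The map $\theta^*$ is Lipschitz. Walk around a spanning tree of a grid in $\Delta_m$ with mesh proportional to $\delta$. This gives weights $w_1,\dots,w_N$, with $N=O(\delta^{-(m-1)})$, whose images form a $\delta/2$-net of $\mathcal P$ and have consecutive distances at most $\delta/2$.

By (9), the track comes within $\delta/2$ of $\theta^*(w_1)$ in $O(\log(2/\delta))$ moves. Once it is within $\delta/2$ of $\theta^*(w_k)$, it is within $\delta$ of $\theta^*(w_{k+1})$, and $n_0$ further moves bring it within $\delta/2$. The total is $O(\delta^{-(m-1)})$ moves.

For part 3, differentiate $G(\theta^*(w))w=0$ along a nonzero $\beta$ with $\sum_i\beta_i=0$. The derivative of $\theta^*$ along $\beta$ is $-(\nabla^2J_w)^{-1}G\beta$, which is nonzero by Lemma B.2. So $\mathcal P$ contains a bi-Lipschitz image of an $(m-1)$-dimensional cube. Covering this image requires $\Omega(\delta^{-(m-1)})$ balls of radius $\delta$. ∎

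*Proof of Theorem 5.1.*

**(a) ⇒ (b).** This is part 1 of Theorem 5.2.

**(b) ⇒ (c).** Choose an invariant set $\Theta_b$ containing $\theta_0$, and let $O$ be an open ball that meets $\mathcal P$. From each point of $\Theta_b$, some finite sequence of moves enters $O$. By continuity, the same choices of directions enter $O$ for all nearby starting points and step sizes.

By compactness, there are $N$ and $p>0$ such that, from every point of $\Theta_b$, the blind track enters $O$ within $N$ moves with probability at least $p$. It therefore enters $O$ infinitely often almost surely. Apply this to the balls meeting $\mathcal P$ in a countable base.

**(c) ⇒ (d).** If all reverse directions vanish at a policy, then $v$ vanishes there too. Every track from that policy is constant, so it cannot accumulate at two points of $\mathcal P$.

**(d) ⇒ (a).** Suppose that $\beta^\top J$ is constant for a nonzero $\beta$ with $\sum_i\beta_i=0$. As in Radon's theorem, rescale and write $\beta=w-w'$, where $w,w'\in\Delta_m$ have disjoint supports. Then $Gw=Gw'=0$ at $\theta^*(w)$. For every $i$, at least one of $w_i$ and $w'_i$ is zero. Hence $u^{(i)}=0$ at this policy for every $i$. ∎

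## Appendix C: Proof of Proposition 6.1

**(a)** Here $v=0$. The polytope $\{\omega\in\Delta_m:G\omega=0\}$ contains a positive vector and has dimension $k=m-1-\operatorname{rank}G\ge1$. It has at least $k+1$ facets, so $u^{(i)}=0$ for at least $k+1$ indices. At most $\operatorname{rank}G$ tracking directions are therefore nonzero.

So few vectors cannot positively span the range of $G$. Hence some nonzero $x$ in this range has $\langle x,u\rangle\le0$ for every tracking direction $u$. Since $\alpha$ is positive and $G\alpha=0$, a small positive multiple of $x$ equals $Gw$ for some $w\in\Delta_m$.

**(b)** The example uses the slow convergence of alternating projections between nearly parallel lines. Choose $\varphi\in(0,\pi/12]$ with $\sin2\varphi=1/\chi$. Let

$$b_1=0,\qquad b_{2,3}=(\cos\varphi,\pm\sin\varphi),\qquad J_i(\theta)=-\tfrac12|\theta-b_i|^2.$$

Then $D=1$ and $h=\sin2\varphi$. In the triangle, $v=0$, and $u^{(i)}$ points from $\theta$ to the nearest point of the side opposite $b_i$. Moves with $\eta\le1$ stay in the triangle.

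A move along $u^{(1)}$ does not decrease $|\theta|$. A move along $u^{(2)}$ or $u^{(3)}$ multiplies $|\theta|^2$ by at least $\cos^22\varphi=1-\chi^{-2}$. The track starts at norm $1$. The target is the centroid, whose norm is at most $2/3$. Coming within $1/12$ of it in $N$ moves requires

$$1-N\chi^{-2}\le(1-\chi^{-2})^N\le9/16,$$

which gives $N\ge7\chi^2/16$.

**(c)** Let $e_j,f_j,q_j$, for $1\le j\le k$, be an orthonormal basis of $\mathbb R^{3k}$. Put $e_0=c_0=0$ and

$$a_j=e_{j-1}+f_j,\qquad b_j=q_j/4-a_j,\qquad c_j=e_j+q_j.$$

List these vectors as $(n_1,\dots,n_{m-1})=(a_1,b_1,c_1,a_2,\dots,c_k)$, and let $n_m=-\sum_{l<m}n_l$. The inverse relations are

$$q_j=4(a_j+b_j),\qquad e_j=c_j-q_j,\qquad f_j=a_j-e_{j-1}.$$

Thus the map $y\mapsto(\langle n_l,y\rangle)_{l<m}$ and its inverse are banded matrices with bounded entries. Their norms are bounded independently of $k$.

Take the gradients to be the vertices of the simplex

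$$\Sigma_\varepsilon=\{y:\langle n_l,y\rangle\le\varepsilon^{m-l},\ 1\le l\le m\}.$$

Its image under the map above is similar to the hull of the origin and the standard basis vectors, so $\chi=O(\sqrt m)$. The origin is interior to $\Sigma_\varepsilon$. Hence $v=0$, and the reverse directions are the points of least norm on the facets.

Define $\tilde n_1,\dots,\tilde n_{m-1}$, in the same order, by

$$\tilde a_j=a_j-c_{j-1}/2,\qquad\tilde b_j=b_j,\qquad\tilde c_j=c_j-4a_j-4b_j=e_j.$$

Each $\tilde n_l$ is $n_l$ minus a nonnegative combination of earlier normals. Direct calculation shows that it is orthogonal to the normals subtracted and has nonpositive inner product with every earlier normal. Hence $\tilde n_l/|\tilde n_l|^2$ belongs to

$$C_l=\{y:\langle n_l,y\rangle=1,\ \langle n_{l'},y\rangle\le0\text{ for }l'<l\}.$$

It is the point of least norm in $C_l$, since $\langle\tilde n_l,y\rangle\ge1$ for all $y\in C_l$.

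For $l<m$, divide facet $l$ of $\Sigma_\varepsilon$ by $\varepsilon^{m-l}$. Its constraints become $\langle n_l,y\rangle=1$ and $\langle n_{l'},y\rangle\le\varepsilon^{l-l'}$. For small $\varepsilon$, the point $\tilde n_l/|\tilde n_l|^2$ is feasible. Every limit of feasible points as $\varepsilon\to0$ lies in $C_l$. The unit vector of the corresponding reverse direction therefore tends to $\tilde n_l/|\tilde n_l|$.

Let $x=\sum_{j=1}^k2^j(q_j+f_j/4)$, so that $|x|\ge2^k$. This vector is orthogonal to every $\tilde n_l$ except $\tilde a_1=f_1$, and $\langle x,f_1\rangle=1/2$. For small $\varepsilon$, the directions of the first $m-1$ facets thus satisfy $|\langle x,u\rangle|\le2^{-k}|x||u|$. Choose the sign of $x$ so that its inner product with the last reverse direction is nonpositive. A small positive multiple of the resulting vector lies in $\Sigma_\varepsilon$ and is the required $Gw$. ∎

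## Appendix D: Discussion and Limitations

The results describe what the tracking directions can reach. We do not claim that steering with them is faster than a sweep of weighted-sum gradient ascent where such a sweep applies.

The constants in Theorem 5.2 depend on the instance. We prove no polynomial bound for them in $m$ or $1/\tau$, and we make no coverage claim for $\tau=0$. For the blind track we prove recurrence but give no useful bound on the cover time. Theorem 4.4 concerns paths of regular Pareto points, so it does not show that a track can cross between different components of a nonconvex Pareto set. Proposition 6.1(c) limits the progress of one move and is not an exponential lower bound on the length of a track. Apart from the remark in Appendix A.2, all gradients are exact, and we do not analyze learned critics or adaptive optimizers.
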